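# THE COARSEST MARKOV STATE ABSTRACTION AND ITS SHARP STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state abstraction is Markov when the agent's history adds nothing to what the current abstract state says about the ground state. A recent theorem gives a coarsest Markov abstraction of a finite problem, but only among deterministic refinements of a chosen abstraction that preserves the inverse model. We remove all three restrictions. On standard Borel spaces, under a common-support assumption, one deterministic Markov abstraction can be decoded from every Markov encoder, including every stochastic one. We then prove that this conclusion is stable. If the abstraction has $m$ states and separation gap $\Delta$, any encoder with one-step Markov loss $\mathcal L$ decodes it with error $O(\mathcal L/\Delta^m)$, regardless of the size of the ground space. The bound becomes $O(\mathcal L/\Delta^3)$ when ground-state probabilities are bounded below. Both exponents are optimal. For finite problems we compute the abstraction in polynomial time and, in the stationary case, determine exactly when a rate penalty recovers it.

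## 1 INTRODUCTION

An agent that compresses its observations risks turning a Markov decision process (MDP) into a partially observable one. Allen et al. (2021) showed that two conditions prevent this: preserving the inverse model and preserving a density ratio. The identity map satisfies both, so the conditions do not say how much can be discarded.

Anonymous (2027) gave a partial answer. In a finite MDP, fix an abstraction $\phi_{\rm inv}$ that preserves the inverse model. Its deterministic Markov refinements have a unique coarsest member, which minimizes the rate $I(S;Z)$ among them. That paper points out that the result does not give minimality over all Markov abstractions, and does not cover the stochastic encoders used in training. The theorem also requires the conditions to hold exactly, and it supplies no efficient construction.

We prove minimality over all Markov encoders on general state spaces (Theorem 1), and extend it to approximately Markov encoders with optimal exponents (Theorem 2). The difficulty in the approximate case is that the encoder defines its own prediction target. An error at one timestep can hide a larger error at the next, and we determine how far this amplification can go. We then apply these results to rate-penalized training (Theorem 3) and to exact computation (Theorem 4).

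## 2 BACKGROUND

We consider a reward-free MDP with standard Borel state and action spaces $\mathcal S,\mathcal A$, transition kernel $T$, and initial law $p_0$. Fix an action law $\mu$, uniform when $\mathcal A$ is finite. In the *reference process*, actions are drawn independently from $\mu$, and $p_t$ is the law of $S_t$. Logarithms are natural, and $\|\cdot\|$ denotes total variation distance, with values in $[0,1]$.

**Assumption 1.** *The laws $p_0,p_1,\dots$ have the same null sets.*

We assume this throughout and fix a probability law $\rho$ with those null sets. In a finite MDP we discard null states. There it suffices that $p_0$ has full support and every state has a predecessor. Anonymous (2027) assumes full support at all times under all policies considered, which implies Assumption 1.

**State abstractions** An *encoder* is a kernel $q(dz\mid s)$ into a standard Borel space, applied with fresh randomness at each step to produce $Z_t$. An *abstraction* is a deterministic encoder. Variables without a time index have the law $S\sim\rho$, $Z\sim q(\cdot\mid S)$. Time-indexed variables follow the reference process unless stated otherwise.

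The encoder *determines* $f$ if $f(S)=h(Z)$ almost surely for some measurable $h$. For abstractions of a finite space, this is the refinement relation $\succeq$. A sequence of encoders *recovers* $f$ if, for every Borel $B$, the event $\{f(S)\in B\}$ can be predicted from their outputs with error probability tending to zero.

**Markov state abstractions** Write $H_t=(Z_i,A_i)_{i<t}$. An encoder is *Markov* if

$$S_t\perp H_t\mid Z_t\qquad\text{for all }t \tag{1}$$

under every policy of the form $\pi_t(da\mid z)=g_t(a\mid z)\,\mu(da)$. With finitely many actions, these are all the nonstationary abstract policies. For abstractions of a finite MDP, Equation 1 is the definition of Allen et al. (2021).

## 3 WEAK AND STRONG INVERSE CONDITIONS

Consider a lamp $x\in\{0,1\}$ in front of a background $e\in\{1,\dots,k\}$, with $k\ge3$ and a uniform initial state. Action $a\in\{0,1\}$ sets the lamp to $a$ with probability $3/4$, and to $1-a$ otherwise. Independently, action 0 redraws the background uniformly, while action 1 redraws it only half the time. Then

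$$\frac{T(x',e'\mid x,e,1)}{T(x',e'\mid x,e,0)}=3^{2x'-1}\,\frac{1+k\,\mathbf 1[e'=e]}{2}.$$

Any two successors have different ratios from some predecessor. Preserving the inverse model therefore requires all $2k$ states. Yet the background is always uniform given the history of lamps and actions, so the two-state lamp abstraction is Markov.

The excess comes from conditioning the inverse model on the ground predecessor. Compare

$$P(a\mid s,s')=P(a\mid z,z')\quad\text{(strong)},\qquad P(a\mid z,s')=P(a\mid z,z')\quad\text{(weak)}. \tag{2}$$

This parallels the distinction between strong and weak density ratios in Anonymous (2027), where the inverse condition remains strong.

We also allow an *anchor*: a measurable map $\psi$ from $\mathcal S$ to a standard Borel space, describing what the representation must retain. It may be a state reward, an abstraction $\phi_{\rm inv}$, or a constant. With $Y_t=\psi(S_t)$, define the *Markov loss*

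$$\mathcal L_t(q)=I(Z_t,A_t,Y_{t+1};\,S_{t+1}\mid Z_{t+1}). \tag{3}$$

For a constant anchor, this equals $I(Z_t;S_{t+1}\mid Z_{t+1})+I(A_t;S_{t+1}\mid Z_t,Z_{t+1})$. The terms measure violations of the weak density ratio and weak inverse conditions. Lemma 1 shows that every $\mathcal L_t(q)$ vanishes exactly when $q$ is Markov and determines $\psi$.

**Theorem 1** (Coarsest Markov Encoder)**.** *For every anchor $\psi$ there is a deterministic Markov abstraction $\phi^*$ that determines $\psi$ and has the following properties.*

*(a) Every Markov encoder that determines $\psi$ also determines $\phi^*$. In particular, $\phi^*$ is unique up to relabeling and null sets.*

*(b) Every sequence of encoders $q_j$ with $\mathcal L_t(q_j)\to0$ for each $t$ recovers $\phi^*$.*

Write $W=\phi^*(S)$, with $H(W)=\infty$ if $W$ is not discrete.

**Corollary 1.** *Every Markov encoder that determines $\psi$ satisfies $I(S;Z)\ge H(W)$. If $H(W)<\infty$, equality holds exactly when $Z\perp S\mid W$. The rates of any sequence in Theorem 1(b) have limit inferior at least $H(W)$.*

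All proofs appear in Appendix A. A constant anchor gives the coarsest of **all** Markov encoders; in the example, it is the lamp. Taking a finite MDP, $\psi=\phi_{\rm inv}$, and deterministic competitors gives Theorem 1 and Corollary 1 of Anonymous (2027).

Assumption 1 cannot simply be dropped. Start uniformly on $\{0,1,\star\}$, and let action $a\in\{0,1\}$ always lead to state $a$. Merging $\star$ with either other state is Markov. The only common coarsening of these two abstractions is constant, and is not Markov.

The Markov property alone does not guarantee that optimal values are preserved. The unanchored $\phi^*$ can even be constant, which is the reason for allowing anchors.

## 4 LEARNING THE COARSEST MARKOV STATE ABSTRACTION

In this section $W$ takes $m$ values, each with positive probability, where $2\le m<\infty$. The ground and latent spaces remain arbitrary.

### 4.1 Training Objectives

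**Separation gap.** For an abstraction $\chi$, define the *backward law*

$$b_t^\chi(s')=\operatorname{Law}\big(\chi(S_t),A_t,Y_{t+1}\mid S_{t+1}=s'\big). \tag{4}$$

Then $\mathcal L_t(\chi)=0$ exactly when $b_t^\chi$ is almost surely a function of $\chi$. If $\chi$ is a function of $\phi^*$, so is $b^\chi_t$, and we write $\chi(w)$ and $b_t^\chi(w)$. For a horizon $N$, set

$$\Delta=\min_{\chi}\ \max_{t<N}\ \max_{\chi(w)=\chi(\tilde w)}\big\|b_t^\chi(w)-b_t^\chi(\tilde w)\big\|, \tag{5}$$

where $\chi$ ranges over the strict coarsenings of $\phi^*$. There are finitely many, and each has positive loss at some time by Theorem 1. We may therefore fix $N$ with $\Delta>0$. If $p_0$ is stationary for the reference process, $N=1$ suffices. With $n$ ground states, $N=n(n+1)/2$ suffices by Lemma 2.

**Decoding error.** Define

$$\mathcal L(q)=\sum_{t<N}\mathcal L_t(q),\qquad \operatorname{err}(q)=\min_h P\big(h(Z)\ne W\big).$$

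**Theorem 2** (Sharp Stability)**.** *Let $q$ be any encoder.*

*(a) If $\Lambda^{-1}\rho\le p_t\le\Lambda\rho$ for $t\le N$, then*

$$\operatorname{err}(q)\le\left(\frac{5\Lambda^2m}{\Delta}\right)^{m}\mathcal L(q).$$

*(b) If $|\mathcal S|=n$ and $p_t(s)\ge p>0$ for all $s$ and $t\le N$, then*

$$\operatorname{err}(q)\le\frac{16m^3n}{p\,\Delta^3}\,\mathcal L(q).$$

*Whenever this bound is at most 1, it improves to $2n\mathcal L(q)/(p\Delta^2)$.*

*(c) The exponents $m$ and $3$ are optimal, even with two actions, a constant anchor, a stationary $p_0=\rho$, and $N=1$:*

- *For all $m\ge2$ and $0<\Delta\le1/(4m)$, there is an MDP with $2m-2$ ground states, $m$ abstract states, and gap $\Delta$, in which some encoder has $\operatorname{err}\ge1/m$ and $\mathcal L\le8\Delta^m/m$.*
- *For all $0<\Delta\le1/12$, there is an MDP with three equally likely states and gap $\Delta$, in which some encoder has $\operatorname{err}\ge1/4$ and $\mathcal L\le108\Delta^3$.*

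Thus, over stationary problems with given $m$ and $\Delta\le1/(4m)$, the worst ratio $\operatorname{err}/\mathcal L$ lies between $\Delta^{-m}/8$ and $(5m)^m\Delta^{-m}$. Growth beyond the cubic order requires rare ground states.

The linear dependence on $\mathcal L$ is also optimal. Outputting $W$ with independent erasure probability $\eta$ gives error $\eta(1-\max_wP(W=w))$ and loss at most $N\eta\log m$.

### 4.2 Learned Representations

Following the use of a rate penalty in Anonymous (2027), consider

$$F_\lambda(q)=\mathcal L(q)+\lambda I(S;Z),\qquad\lambda>0. \tag{6}$$

Call $q$ *competitive* if $F_\lambda(q)\le F_\lambda(\phi^*)$. This includes every minimizer over any encoder class containing $\phi^*$.

**Corollary 2.** *Let $C$ be either coefficient of $\mathcal L(q)$ displayed in Theorem 2, under its hypothesis. Every competitive encoder, with $\varepsilon=\operatorname{err}(q)$, satisfies*

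$$\varepsilon\le3m\,e^{-1/(C\lambda)},\qquad I(S;Z\mid W)\le H(W\mid Z)\le\varepsilon\log(3m/\varepsilon).$$

Both the missing and the superfluous information are therefore exponentially small in $1/\lambda$. For finite stationary problems, we can identify the exact exponent of the error.

**Theorem 3** (Recovery by a Rate Penalty)**.** *Let $\mathcal S,\mathcal A$ be finite, $p_0=\rho$ stationary, and $N=1$. Write $b_w=b_0^{\phi^*}(w)$ and*

$$\kappa=\min_{w\ne\tilde w}D_{\rm KL}(b_w\,\|\,b_{\tilde w})\in(0,\infty].$$

*(a) If $\kappa<\infty$, then $\phi^*$ does not minimize $F_\lambda$ over all encoders for any $\lambda>0$. The supremum $E(\lambda)$ of the errors of competitive encoders satisfies $\lim_{\lambda\downarrow0}\lambda\log E(\lambda)=-\kappa$.*

*(b) If $\kappa=\infty$, then for all sufficiently small $\lambda>0$, the minimizers are exactly the encoders that determine $\phi^*$ and satisfy $Z\perp S\mid W$.*

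Exact recovery thus occurs precisely when no support of one $b_w$ is contained in the support of another. Deterministic abstract dynamics have this property, since their backward supports are disjoint.

## 5 COMPUTING THE COARSEST MARKOV STATE ABSTRACTION

The Markov property quantifies over infinitely many policies and timesteps. Lemma 1 reduces the policies to one, and the next result bounds the timesteps.

**Theorem 4** (Computation)**.** *For a finite MDP with $n$ states and rational $T,p_0$, the abstraction $\phi^*$ is computable in polynomial time from the backward laws at times $t<n(n+1)/2$. A quadratic horizon is necessary: for every $k\ge2$, there are an MDP with $2k+5$ states and an abstraction whose loss first becomes positive at $t=k(k+1)-1$.*

## 6 RELATED WORK

**Markov abstractions.** The closest result is that of Anonymous (2027), which builds on Allen et al. (2021) and proceeds by joining partitions. Backward conditions also appear in kinematic inseparability (Misra et al., 2020) and in the time-reversed abstractions of Hao et al. (2024). Lemma 1 is a variant of the one-step argument of Allen et al.

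**Bisimulation and lumpability.** Once Lemma 1 is available, the finite, stationary, deterministic case of Theorem 1(a) follows from the classical existence of a coarsest bisimulation, applied to the reversed chain (Larsen & Skou, 1991; see also Buchholz, 1994). Our construction follows that refinement idea, with $\sigma$-algebras replacing partitions as in event bisimulation (Danos et al., 2006). Kiefer & Tang (2021) study approximate minimization under perturbed transition probabilities, whereas Theorem 2 fixes the process and constrains every encoder with small loss. Lemma 2 uses the dimension argument familiar from probabilistic automata (Tzeng, 1992).

**Information-theoretic objectives.** For stationary chains without actions or anchors, Equation 3 is the time reversal of the lumpability cost studied for stochastic maps by Amjad et al. (2017). The exact step from stochastic to deterministic encoders is an iterated form of the double Markov lemma (Csiszár & Körner, 2011). Exponentially soft assignments are familiar from the information bottleneck (Tishby et al., 1999), where the prediction target is fixed. Freed et al. (2026) show, under realizability, coverage, and identifiability assumptions, that optima of a forward stochastic objective induce a bisimulation. Their approximate theorem identifies the objective with a sufficiency violation. Theorem 2 converts such a violation, in the backward setting, into a sharp decoding bound for the coarsest abstraction.

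## 7 CONCLUSION

Under common support, every Markov encoder contains the same deterministic Markov abstraction. Encoders with small loss contain it approximately, and we found the optimal dependence of their error on the loss and the gap. These results concern population losses and encoders without memory. Finite-sample guarantees and the best dependence of the prefactors on $m$ remain open.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## REFERENCES

C. Allen, N. Parikh, O. Gottesman, and G. Konidaris. Learning Markov state abstractions for deep reinforcement learning. *NeurIPS*, 2021.

R. A. Amjad, C. Blöchl, and B. C. Geiger. A generalized framework for Kullback–Leibler Markov aggregation. arXiv:1709.05907, 2017.

Anonymous. Learning coarser Markov state abstractions. Under review at *ICLR*, 2027.

P. Buchholz. Exact and ordinary lumpability in finite Markov chains. *Journal of Applied Probability*, 31, 1994.

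I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Second edition, Cambridge University Press, 2011.

V. Danos, J. Desharnais, F. Laviolette, and P. Panangaden. Bisimulation and cocongruence for probabilistic systems. *Information and Computation*, 204, 2006.

B. Freed, V. Singh, D. Zadok, R. Calandra, J. Schneider, and H. Choset. Distractor-robust reinforcement learning via variational bisimulation. arXiv:2611.34641, 2026.

M. Hao, P. Su, L. Hu, Z. Szabó, Q. Zhao, and C. Shi. Off-policy evaluation with deeply-abstracted states. arXiv:2406.19531, 2024.

S. Kiefer and Q. Tang. Approximate bisimulation minimisation. arXiv:2110.00326, 2021.

K. G. Larsen and A. Skou. Bisimulation through probabilistic testing. *Information and Computation*, 94, 1991.

D. Misra, M. Henaff, A. Krishnamurthy, and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

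N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21, 1992.

## A PROOFS

We begin with two facts about the loss. Let $\beta_t(s')$ and $\bar\beta_t(z')$ be the laws of $(Z_t,A_t,Y_{t+1})$ given $S_{t+1}=s'$ and given $Z_{t+1}=z'$, respectively. This triple is independent of $Z_{t+1}$ given $S_{t+1}$, so

$$\mathcal L_t(q)=\mathbb E\,D_{\rm KL}\big(\beta_t(S_{t+1})\,\|\,\bar\beta_t(Z_{t+1})\big)\le\mathbb E\,D_{\rm KL}\big(\beta_t(S_{t+1})\,\|\,Q(Z_{t+1})\big) \tag{7}$$

for every kernel $Q$. For any function $U$ of the triple, data processing and Pinsker's inequality give

$$\mathbb E\,\big\|\operatorname{Law}(U\mid S_{t+1})-\operatorname{Law}(U\mid Z_{t+1})\big\|^2\le\mathcal L_t(q)/2. \tag{8}$$

**Lemma 1** (The weak conditions are necessary and sufficient)**.** *An encoder is Markov and determines $\psi$ if and only if $\mathcal L_t(q)=0$ for all $t$.*

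*Proof.* Equation 1 for the reference process gives $(Z_t,A_t)\perp S_{t+1}\mid Z_{t+1}$. If $Y_{t+1}$ is also a function of $Z_{t+1}$, then $\mathcal L_t=0$.

Conversely, suppose all losses vanish. Then $Y_1\perp S_1\mid Z_1$. Since $Y_1$ is a function of $S_1$, it is conditionally independent of itself, and hence is almost surely a function of $Z_1$. By Assumption 1, $q$ determines $\psi$.

We prove Equation 1 for the reference process by induction; it is vacuous at $t=0$. Given $(H_t,Z_t,S_t)$, the law of $(A_t,S_{t+1},Z_{t+1})$ depends only on $S_t$. The induction hypothesis therefore gives $H_t\perp(A_t,S_{t+1},Z_{t+1})\mid Z_t$. Consequently

$$I(H_{t+1};S_{t+1}\mid Z_{t+1})=I(Z_t,A_t;S_{t+1}\mid Z_{t+1})+I(H_t;S_{t+1}\mid Z_t,A_t,Z_{t+1})=0.$$

Under another policy, the law of $(H_t,Z_t,S_t)$ has density $\prod_{i<t}g_i(A_i\mid Z_i)$ with respect to its reference law. This density depends only on $H_t$. The conditional law of $S_t$ given $(H_t,Z_t)$ is thus unchanged, and still depends only on $Z_t$. □

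**Lemma 2** (Finite horizon)**.** *Let $|\mathcal S|=n$. If an abstraction $\chi$ has $\mathcal L_t(\chi)=0$ for all $t<n(n+1)/2$, then all its losses vanish.*

*Proof.* Put $V_t=(\chi(S_t),A_t,Y_{t+1})$. The loss at time $t$ vanishes exactly when

$$P(V_t\in D,S_{t+1}=s)\,p_{t+1}(\tilde s)-P(V_t\in D,S_{t+1}=\tilde s)\,p_{t+1}(s)=0$$

for all measurable $D$ and all $s,\tilde s$ with $\chi(s)=\chi(\tilde s)$. Each left side is a quadratic form in the row vector $p_t$, with coefficients independent of $t$. It is therefore a fixed linear functional of $M_t=p_t^\top p_t$.

If $R$ is the reference transition matrix, then $M_{t+1}=R^\top M_tR$. This is a linear recursion on the symmetric matrices, a space of dimension $d=n(n+1)/2$. By Cayley–Hamilton, every $M_t$ lies in the span of $M_0,\dots,M_{d-1}$. □

### Proof of Theorem 1

**Construction.** Let $\phi_0$ be constant, and define

$$\phi_{k+1}(s)=\big(\phi_k(s),\,(b_t^{\phi_k}(s))_{t\ge0}\big),\qquad\phi^*(s)=(\phi_k(s))_{k\ge0}.$$

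Standard Borel spaces are closed under countable products and passage to the space of probability measures. Hence the conditional laws exist, and all these maps have standard Borel codomains.

For any event determined by $(\phi_k(S_t),A_t,Y_{t+1})$, its conditional probability given $S_{t+1}$ is a function of $\phi_{k+1}(S_{t+1})$, and hence of $\phi^*(S_{t+1})$. As $k$ varies, these events form an algebra generating $\sigma(\phi^*(S_t),A_t,Y_{t+1})$. The monotone class theorem extends the property to that $\sigma$-algebra. Thus $\mathcal L_t(\phi^*)=0$ for every $t$, and Lemma 1 applies.

**Part (b).** Write $Z^j$ for the output of $q_j$. Let $\mathcal G$ consist of the measurable sets $E\subseteq\mathcal S$ for which there are measurable sets $E_j$ with

$$P\big(\mathbf 1_E(S)\ne\mathbf 1_{E_j}(Z^j)\big)\to0.$$

This family is an algebra and is closed under limits in $\rho$-measure, so it is a $\sigma$-algebra. Replacing $\rho$ by any $p_t$ does not change the condition. Indeed, the error probability given $S=s$ is bounded by 1, and convergence in measure is the same for equivalent probability laws.

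We show inductively that $\phi_k$ is $\mathcal G$-measurable; this is clear for $k=0$. Fix $t$, a Borel set $B$ of values of $\phi_k$, and a Borel set $D$ of action–anchor pairs. Choose sets $E_j$ as above for $E=\phi_k^{-1}(B)$. Define

$$g(s')=b_t^{\phi_k}(s')(B\times D),\qquad U_j=\mathbf 1_{E_j}(Z_t^j)\,\mathbf 1_D(A_t,Y_{t+1}),\qquad g_j(z)=\mathbb E[U_j\mid Z^j_{t+1}=z].$$

The triangle inequality through $\mathbb E[U_j\mid S_{t+1}]$, together with Equation 8, gives

$$\mathbb E\,|g(S_{t+1})-g_j(Z^j_{t+1})|\le P\big(\mathbf 1_E(S_t)\ne\mathbf 1_{E_j}(Z_t^j)\big)+\sqrt{\mathcal L_t(q_j)/2}\ \longrightarrow\ 0.$$

If $r$ is not an atom of $g(S_{t+1})$, the sets $\{g_j>r\}$ show that $\{g>r\}\in\mathcal G$. Such $r$ are dense, so $g$ is $\mathcal G$-measurable. By the $\pi$–$\lambda$ theorem, evaluations on rectangles generate the $\sigma$-algebra on the space of backward laws. Hence every $b_t^{\phi_k}$ is $\mathcal G$-measurable, completing the induction. It follows that $\phi^*$ is $\mathcal G$-measurable, which is (b).

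**Part (a).** By Lemma 1, we may apply (b) to the constant sequence $q_j=q$. The Bayes predictor of each event $\{W\in B\}$ then has zero error. Embed the codomain of $\phi^*$ as a Borel subset of $\{0,1\}^{\mathbb N}$ and decode each coordinate. This expresses $W$ almost surely as a function of $Z$. Two abstractions with the stated properties determine each other, which gives uniqueness. □

### Proof of Corollary 1

Since $W$ is a function of both $S$ and $Z$, the chain rule gives $I(S;Z)=H(W)+I(S;Z\mid W)$. This proves the first two claims.

For the last, let $V$ be a finite-valued function of $W$. By Theorem 1(b), $V$ can be decoded from $Z^j$ with vanishing error. Fano's inequality gives $I(S;Z^j)\ge I(V;Z^j)\to H(V)$. Take the supremum over $V$. □

### Proof of Theorem 2

**Part (a).** For a coarsening $\chi$ of $\phi^*$, write $\varepsilon(\chi)=\min_hP(h(Z)\ne\chi(S))$. Set $\delta=\Delta/m$ and $K=5\Lambda^2/\delta\ge10$. We show that every strict coarsening $\chi$ has a strict refinement $\chi'$, still a function of $\phi^*$, with

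$$\varepsilon(\chi')\le K\varepsilon(\chi)+K^2\mathcal L/3. \tag{9}$$

Choose $t<N$ and $w,\tilde w$ in one block of $\chi$ with $\|b_t^\chi(w)-b_t^\chi(\tilde w)\|\ge\Delta$. Link two values of $W$ when their laws $b_t^\chi$ are at distance less than $\delta$, and let $\xi$ label the connected components. A simple path has at most $m-1$ links, so $\xi(w)\ne\xi(\tilde w)$. Thus $\chi'=(\chi,\xi)$ strictly refines $\chi$.

Let $h$ be an optimal decoder for $\chi$, put $U=(h(Z_t),A_t,Y_{t+1})$, and define

$$X_1=\big\|b_t^\chi(S_{t+1})-\operatorname{Law}(U\mid S_{t+1})\big\|,\qquad X_2=\big\|\operatorname{Law}(U\mid S_{t+1})-\operatorname{Law}(U\mid Z_{t+1})\big\|.$$

The coupling inequality gives $\mathbb EX_1\le P(h(Z_t)\ne\chi(S_t))\le\Lambda\varepsilon(\chi)$. Equation 8 gives $\mathbb EX_2^2\le\mathcal L/2$.

To decode $\xi$ from $Z_{t+1}$, choose the value of $W$ whose law $b^\chi_t$ is nearest to $\operatorname{Law}(U\mid Z_{t+1})$, and report its component. If $X_1,X_2<\delta/4$, the chosen and true laws are at distance less than $\delta$, so the answer is correct. Markov's inequality and $\rho\le\Lambda p_{t+1}$ yield

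$$\varepsilon(\xi)\le\Lambda\left(\frac{4\Lambda\varepsilon(\chi)}{\delta}+\frac{8\mathcal L}{\delta^2}\right).$$

Since $\varepsilon(\chi')\le\varepsilon(\chi)+\varepsilon(\xi)$, Equation 9 follows. Start from the constant abstraction, whose error is zero. At most $m-1$ refinements reach $\phi^*$, so

$$\operatorname{err}(q)\le\frac{K^2\mathcal L}{3}\sum_{i=0}^{m-2}K^i\le K^m\mathcal L.$$

**Part (b).** Let $o(s,\tilde s)$ be the total mass of the common part $q(\cdot\mid s)\wedge q(\cdot\mid\tilde s)$. For $s\ne\tilde s$, keep only these two states in the equality of Equation 7, and integrate over their common part. Pinsker's inequality, $2x^2+2y^2\ge(x+y)^2$, and the triangle inequality give

$$\mathcal L\ge p\,o(s,\tilde s)\,\|\beta_t(s)-\beta_t(\tilde s)\|^2\qquad(t<N). \tag{10}$$

The maximum-likelihood estimate $\hat s(Z)$ satisfies

$$P(\hat s(Z)=\tilde s\mid S=s)\le o(s,\tilde s), \tag{11}$$

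because on this event the density of $q(\cdot\mid s)$ is at most that of $q(\cdot\mid\tilde s)$.

Set $\tau=\Delta/(4mn)$. If $\mathcal L>p\tau\Delta^2/(4m^2)$, the displayed bound in (b) exceeds 1 and there is nothing to prove. Assume otherwise.

Link two classes of $\phi^*$ if they contain states with overlap greater than $\tau$, and let $\chi$ label the components. By Equation 11, $\chi(\hat s(Z_t))$ is wrong with probability at most $n\tau$ given any $S_t$. The same holds given any $S_{t+1}$, since $Z_t\perp S_{t+1}\mid S_t$. Coupling and data processing now give, for all $s,\tilde s$,

$$\|b_t^\chi(s)-b_t^\chi(\tilde s)\|\le\|\beta_t(s)-\beta_t(\tilde s)\|+\frac{\Delta}{2m}. \tag{12}$$

For states defining a link, Equation 10 bounds the first term on the right by $\Delta/(2m)$. The law $b_t^\chi$ is constant on each class of $\phi^*$. It therefore varies by at most $(m-1)\Delta/m<\Delta$ within each component, for every $t<N$. By Equation 5, $\chi$ cannot be a strict coarsening, so $\chi=\phi^*$.

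Take $s,\tilde s$ in different classes. Apply Equation 5 to the coarsening that merges only those two classes. By data processing, $\|b_t^{\phi^*}(s)-b_t^{\phi^*}(\tilde s)\|\ge\Delta$ for some $t<N$. Equation 12 gives $\|\beta_t(s)-\beta_t(\tilde s)\|\ge3\Delta/4$, and Equation 10 then gives $o(s,\tilde s)\le2\mathcal L/(p\Delta^2)$. Summing Equation 11 proves $\operatorname{err}(q)\le2n\mathcal L/(p\Delta^2)$, which implies both claims.

**Part (c): the exponent $m$.** Fix $0<\delta\le1/(4m)$. On pairs $(w,a)\in\{0,\dots,m-1\}\times\{\pm1\}$, define

$$d_0=0,\qquad d_1(w,a)=\frac am,\qquad d_k(w,a)=\frac{\mathbf 1[w=k-1]-\mathbf 1[w=0]}2\quad(2\le k<m),$$

$$b_k=\frac1{2m}+\delta\Big(d_k-\frac1m\sum_jd_j\Big).$$

Each $d_k$ sums to zero and has entries of magnitude at most $1/2$. Hence each $b_k$ is a probability vector with entries at least $1/(4m)$. The average of the $b_k$ is uniform.

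*The MDP.* Take plain states $0,\dots,m-2$ and marked states $\hat1,\dots,\widehat{m-1}$. Let $\omega(s)$ be the index of $s$, ignoring its mark. Set

$$\rho(\hat k)=\frac{\delta^{m-1-k}}m,\qquad\rho(0)=\frac1m,\qquad\rho(k)=\frac1m-\rho(\hat k)\quad(1\le k\le m-2).$$

Define a backward kernel $B(s,a\mid s')$ in two steps.

1. Place the mass $b_{\omega(s')}(w,a)$ on the plain pair $(w,a)$, or on $(\widehat{m-1},a)$ when $w=m-1$.
2. If $s'=\hat k$ with $k\ge2$, move mass $\delta/2$ from $(k-1,a)$ to $(\widehat{k-1},a)$ for each action $a$.

Enough mass is available because $\delta\le1/(4m)$. We have

$$\sum_{s'}\rho(s')B(s,a\mid s')=\rho(s)/2.$$

For $s=\hat k$ with $k\le m-2$, this is the identity $\delta\rho(\widehat{k+1})=\rho(\hat k)$. For the remaining states it follows by subtraction, since each index–action pair has total mass $1/(2m)$. Therefore

$$T(s'\mid s,a)=\frac{2\rho(s')B(s,a\mid s')}{\rho(s)}$$

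is a transition kernel. Under uniform actions it has stationary law $\rho$ and backward kernel $B$.

*The gap.* The backward law of $\omega$ at $s'$ is $b_{\omega(s')}$, so $\omega$ is Markov. In a strict coarsening of $\omega$, let $k$ be the least positive index whose block is not a singleton, and let $j\ne k$ share its block.

If $k=1$, the probabilities of $\{a=1\}$ under $b_k$ and $b_j$ differ by $\delta$. If $k\ge2$, then $\{k-1\}$ is a block, and its probabilities differ by $\delta$. Thus no strict coarsening is Markov, $\phi^*=\omega$, and $\Delta\ge\delta$. Merging only 0 and 1 gives $\Delta\le\|b_1-b_0\|=\delta$.

*The encoder.* Send every plain state to its index and every marked state to 0. States $0$ and $\widehat{m-1}$ each have mass $1/m$ and share an output, so $\operatorname{err}\ge1/m$.

For $k\ge2$, encoding the mass moved in step 2 as 0 subtracts exactly $\delta d_k$. Since $b_k-\delta d_k=b_0$, we get $\beta_0(\hat k)=\beta_0(0)$. Every nonzero output identifies its ground state. In Equation 7, take $Q(z)=\beta_0(z)$, the law for the plain state $z$. Only $\hat1$ contributes. Data processing and $D_{\rm KL}\le\chi^2$ give

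$$\mathcal L\le\rho(\hat1)\,D_{\rm KL}(b_1\|b_0)\le\frac{\delta^{m-2}}m\cdot2m\cdot\frac{(\delta/m)^2}{1/(4m)}=\frac{8\delta^m}m.$$

**Part (c): the exponent 3.** Fix $0<\delta\le1/4$. On states $0,1,2$ with actions $a=\pm1$, let

$$T(s'\mid s,a)=\tfrac13\big(1+\tfrac12u(s)v(s')+a\delta\alpha(s')\big),$$

where $u=(\delta-1,-\delta,1)$, $v=(-1,0,1)$, and $\alpha=(-1,2,-1)$. The entries of $T$ are positive and all three vectors sum to zero. Hence $T$ is a kernel, the uniform law is stationary, and the backward kernel is $T(s'\mid s,a)/2$.

The backward action law of state 1 is at distance $3\delta/2$ from that of either other state. The only strict coarsening of the identity that keeps state 1 separate is $\{0,2\},\{1\}$. For it, the backward laws of states 0 and 2 differ by $\delta/6$ at each of four points. Therefore $\phi^*$ is the identity and $\Delta=\delta/3$.

Use a binary encoder with $q(1\mid\cdot)=(0,1,\delta)$. The output 0 alone forces error $(1-\delta)/3\ge1/4$. For both outputs, $\sum_su(s)q(z\mid s)=0$, so

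$$\beta_0(s')(z,a)=P(Z=z)\,\frac{1+a\delta\alpha(s')}2.$$

In particular, $\beta_0(0)=\beta_0(2)$. Equation 7 with $Q(z)=\beta_0(z)$ gives

$$\mathcal L\le\frac\delta3\,D_{\rm KL}\Big(\operatorname{Ber}\big(\tfrac{1-\delta}2\big)\,\Big\|\,\operatorname{Ber}\big(\tfrac{1+2\delta}2\big)\Big)\le\frac{3\delta^3}{1-4\delta^2}\le4\delta^3=108\Delta^3.\qquad\square$$

### Proof of Corollary 2

We have $F_\lambda(\phi^*)=\lambda H(W)$ and $I(S;Z)=H(W)-H(W\mid Z)+I(S;Z\mid W)$. Thus $q$ is competitive exactly when

$$\mathcal L+\lambda I(S;Z\mid W)\le\lambda H(W\mid Z). \tag{13}$$

Fano's inequality implies $H(W\mid Z)\le\varepsilon\log(3m/\varepsilon)$, with the right side read as zero at $\varepsilon=0$. This proves the information bounds. It also gives $\varepsilon/C\le\mathcal L\le\lambda\varepsilon\log(3m/\varepsilon)$, which proves the error bound. □

### Proof of Theorem 3

Let $p=\min_s\rho(s)$ and take $C$ from Theorem 2(b). The $b_w$ are distinct because $\Delta>0$, so $\kappa>0$.

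Let $q$ be competitive, $h$ an optimal decoder, and $x(z)=P(W\ne h(z)\mid Z=z)$. Write $X=x(Z)$ and $\varepsilon=\mathbb EX=\operatorname{err}(q)$. By Corollary 2, $\varepsilon\to0$ uniformly over competitive encoders as $\lambda\downarrow0$. Define

$$\hat b(s)=\operatorname{Law}(h(Z_0),A_0,Y_1\mid S_1=s),\qquad\bar b(z)=\sum_sP(s\mid z)\,\hat b(s).$$

Coupling and convexity give

$$\|\hat b(s)-b_{\phi^*(s)}\|\le\varepsilon/p,\qquad\|\bar b(z)-b_{h(z)}\|\le x(z)+\varepsilon/p. \tag{14}$$

Apply data processing to Equation 7 and discard nonnegative terms:

$$\mathcal L\ge\mathbb E\sum_{s:\,\phi^*(s)\ne h(Z)}P(s\mid Z)\,D_{\rm KL}\big(\hat b(s)\,\|\,\bar b(Z)\big). \tag{15}$$

The weights in this sum total $X$. Fano's inequality at each $z$ also gives $H(W\mid Z)\le\mathbb E[X\log(3m/X)]$.

**Part (a), upper bound.** Fix $0<\kappa_1<\kappa_2<\kappa$. By lower semicontinuity of divergence, there is $\eta\in(0,1)$ with the following property: $D_{\rm KL}(u\|v)\ge\kappa_2$ whenever $u$ and $v$ are within $2\eta$ of $b_w$ and $b_{\tilde w}$, respectively, for some $w\ne\tilde w$. Once $\varepsilon/p\le\eta$, Equations 14 and 15 give

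$$\mathcal L\ge\kappa_2\,\mathbb E\big[X\mathbf 1[X\le\eta]\big].$$

For $r>0$, the inequality $\log y\le y$ gives $x\log(3m/x)\le rx+3me^{-r}$. Use this on $\{X\le\eta\}$, and use $\log(3m/X)\le\log(3m/\eta)$ elsewhere. Since $\varepsilon\le C\mathcal L$,

$$H(W\mid Z)\le\Big(\frac r{\kappa_2}+C\log\frac{3m}\eta\Big)\mathcal L+3me^{-r}.$$

Set $r=\kappa_1/\lambda$ and apply Equation 13:

$$\Big(1-\frac{\kappa_1}{\kappa_2}-\lambda C\log\frac{3m}\eta\Big)\mathcal L\le3m\lambda\,e^{-\kappa_1/\lambda}.$$

Hence $E(\lambda)\le e^{-\kappa_1/\lambda}$ for all sufficiently small $\lambda$. This holds for every $\kappa_1\in(0,\kappa)$.

**Part (a), lower bound.** Choose $w,\tilde w$ attaining $\kappa$, and put $\theta=(p/2)e^{-\kappa/\lambda}$. Output $W$, except that $w$ is changed to $\tilde w$ with probability $\theta/P(W=w)$. This encoder has error $\theta$ and $I(S;Z\mid W)=0$.

In Equation 7, let $Q(z)$ be $b_z$ with the same noise applied to its first coordinate. Data processing gives $\mathcal L\le\theta\kappa$. The event $\{W=w,Z=\tilde w\}$ alone gives

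$$\lambda H(W\mid Z)\ge\lambda\theta\log(p/\theta)>\theta\kappa.$$

Equation 13 therefore holds strictly. Thus $\phi^*$ is not a minimizer, and $E(\lambda)\ge(p/2)e^{-\kappa/\lambda}$.

**Part (b).** Let $c$ be the smallest positive entry of any $b_w$, and take $\lambda$ small enough that $\varepsilon/p\le c/2$. If $\phi^*(s)\ne h(z)$, some point has mass at least $c$ under $b_{\phi^*(s)}$ and zero under $b_{h(z)}$. By Equation 14, it has mass at least $c/2$ under $\hat b(s)$ and at most $x(z)+\varepsilon/p$ under $\bar b(z)$.

Binary divergence satisfies $D_{\rm KL}(\operatorname{Ber}(u)\|\operatorname{Ber}(v))\ge u\log(1/v)-\log2$. Applying this to the indicator of that point in Equation 15 gives

$$\mathcal L\ge\frac c2\,\mathbb E\Big[X\log\frac1{X+\varepsilon/p}\Big]-\varepsilon\log2.$$

Also $X\log\big((X+\varepsilon/p)/X\big)\le\varepsilon/p$. Combining these inequalities,

$$H(W\mid Z)\le\frac2c(\mathcal L+\varepsilon\log2)+\varepsilon\log(3m)+\frac\varepsilon p\le C'\mathcal L,$$

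where $C'$ is independent of $q$ and $\lambda$. If also $\lambda<1/C'$, Equation 13 forces $\mathcal L=I(S;Z\mid W)=0$, and hence $\varepsilon=0$.

Conversely, suppose $q$ determines $\phi^*$ and $Z\perp S\mid W$. Then $\beta_0(S_1)$ depends only on $\phi^*(S_1)$, which $Z_1$ determines. So $\mathcal L=0$ and $F_\lambda(q)=\lambda H(W)$. These encoders are therefore exactly the minimizers. □

### Proof of Theorem 4

**Algorithm.** Set $N=n(n+1)/2$ and begin with the constant partition. Given a partition $\chi$, split each block according to the tuple $(b_t^\chi(s))_{t<N}$. After at most $n-1$ strict refinements, the partition stabilizes. Its first $N$ losses vanish, so by Lemmas 2 and 1 it is Markov and determines $\psi$. It therefore determines $\phi^*$.

If $\chi$ is a function of $\phi^*$, so is every $b_t^\chi$. By induction the output is a function of $\phi^*$, and hence equals it.

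Let $D$ be a common denominator of $p_0$ and all entries of $T/|\mathcal A|$. Then $p_t$ has denominator $D^{t+1}$, and each backward probability is a ratio of integers at most $D^{N+1}$. The algorithm thus performs polynomially many operations on numbers of polynomial bit length.

**Lower bound.** Let $B$ be the disjoint union of $\mathbb Z_k$, $\mathbb Z_{k+1}$, and a state $c$. Add three states $x,y,o$. Under either action, with probability $1/2$, each cycle state advances by one and $c$ stays fixed. Write $g,h$ for the zero states of the two cycles, and add these transitions:

| Action | Probability $1/8$ each | Probability $1/4$ |
|---|---|---|
| 0 | $g\to x,\ c\to x$ | $c\to y$ |
| 1 | $g\to x,\ h\to x,\ h\to y,\ c\to y$ | none |

All remaining probability, including that from $x,y,o$, goes to $o$. Let $p_0$ be proportional to 2 on element 1 of each cycle and to 1 elsewhere. Every state has a predecessor, so Assumption 1 holds.

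Put $u_t=\mathbf 1[k\text{ divides }t+1]$ and $v_t=\mathbf 1[k+1\text{ divides }t+1]$. Then

$$(p_t(g),p_t(h),p_t(c))\propto(1+u_t,\,1+v_t,\,1).$$

Consider the partition $\chi=\{B,\{x,y\},\{o\}\}$, with anchor either constant or equal to $\chi$. Given a successor in $B$, the predecessor block is $B$ and the action is uniform. Given $x$ or $y$, the predecessor block is again $B$, and the action laws are proportional to

$$(2+u_t,\ 2+u_t+v_t)\qquad\text{and}\qquad(2,\ 2+v_t),$$

respectively. The determinant of these two vectors is $u_tv_t$. Since $k$ and $k+1$ are coprime, the loss first becomes positive at $t=k(k+1)-1$. □
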